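# ON SURE SCREENING WITH MORE RESPONSES THAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Canonical correlation screening ranks each of $p$ predictors by its dependence on $q$ responses. Its Pearson and Spearman versions degenerate once $q$ reaches the sample size $n$, and the published theory for its Kendall version requires $q=o(n^{1/4})$. We show that the Kendall version, with no regularization, has the sure screening property for $n^{1+\delta}\le q\le n^{2-\delta}$. We assume a nonparametric regression with unknown monotone links, well-conditioned Gaussian errors, $\log p\le n^{o(1)}$, and effects that are weak on each response. If the errors are correlated, the effects must also have random signs and exceed the detection boundary by at most a factor $n^{o(1)}$. A transition occurs at $q=n^{3/2}$. Below it, the score responds to monotone association. Above it, the score detects every fixed shape of the regression function, even when all population Kendall correlations vanish. For effects spread evenly over the responses, the signal required in either case is optimal up to logarithmic factors. For independent errors we find the exact boundary. Its efficiency in the Gaussian linear model falls from $9/\pi^2$ to about $0.039$ across the transition.

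*Key words and phrases:* Canonical correlation, detection boundary, Kendall's tau, multi-response data, phase transition, sure screening property.

## 1. Introduction

Genomic and imaging studies often record more responses than subjects, along with a still larger set of predictors. A usual first step is to discard most predictors by a marginal score. The score should retain all important predictors with probability tending to one, which is the sure screening property of Fan and Lv (2008).

For multiple responses, He, Zhou and Zou (2021) proposed the rank canonical correlation scores

$$
\widehat\omega_k^{\rm mRCC1}=\widehat{\mathbf r}_k^{\rm T}\widehat\Sigma_S^{-1}\widehat{\mathbf r}_k,
\qquad
\widehat\omega_k=\widehat\omega_k^{\rm mRCC2}=\widehat{\boldsymbol\tau}_k^{\rm T}\widehat\Sigma_K^{-1}\widehat{\boldsymbol\tau}_k . \tag{1.1}
$$

Here $\widehat{\mathbf r}_k$ and $\widehat{\boldsymbol\tau}_k$ contain the sample Spearman and Kendall correlations of predictor $k$ with the responses. The matrices $\widehat\Sigma_S$ and $\widehat\Sigma_K$ contain the corresponding correlations among the responses. Their theory treats the two scores alike and needs $q=o(n^{1/4})$. Yet one of their genomic experiments has 61 responses and about 45 training observations, and there the Kendall score predicts best among the eight screening methods compared. How many responses can this score tolerate, and what does it measure when $q>n$?

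Earlier work does not answer these questions. Inverting a sample covariance matrix costs power as the dimension approaches the sample size (Bai and Saranadasa (1996)). The usual remedies are to regularize the inverse (Yang and Pan (2015)), to drop it and add up marginal statistics (Zhou et al. (2024)), or to screen the responses as well (Park, Ye and Chen (2026)).

Kendall's matrix is known to behave differently. For $q\asymp n$, its spectrum is that of a sample covariance matrix plus a deterministic matrix (Bandeira, Lodhia and Rigollet (2017); Li, Wang and Wang (2021)). For independent coordinates, it has a nontrivial limiting spectrum even when $q\asymp n^2$ (Bousseyroux, Espana and Smerlak (2025)). These results suggest that Kendall's matrix regularizes itself. They do not determine the ranking in (1.1), which depends on polynomially small differences between the scores.

We determine these differences for $n^{1+\delta}\le q\le n^{2-\delta}$. The model is a transformation regression with weak effects and Gaussian errors, whose correlation matrix may be any well-conditioned matrix. For correlated errors, we assume that the effects have random signs and lie near or below the detection boundary. There are three main findings.

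1. The Kendall score is inconsistent: it tends to $2/3$ for a pure noise predictor. Nevertheless, it finds an evenly spread monotone signal of total strength $\sqrt q/n$, up to logarithmic factors. No procedure improves this rate. In the same setting, every Spearman score equals one.

2. When $q\ge n^{3/2}$, the same rate holds for every fixed nonconstant regression function. This includes predictors whose population score is exactly zero. Distance correlation, which underlies the screening method of Li, Zhong and Zhu (2012), behaves in the opposite way: in high dimensions it can reduce to a measure of linear dependence (Zhu et al. (2020)).

3. For independent errors, the screening boundary has an explicit constant, which depends on $q^2/n^3$.

The rate $\sqrt q/n$ is familiar from the detection of dense signals (Ingster, Tsybakov and Verzelen (2010)). The new facts are that an unregularized canonical correlation attains it, and that the dependence it detects changes at $q=n^{3/2}$.

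Section 2 reviews the geometry of the two scores. Section 3 expands the Kendall score, and Section 4 derives its screening properties. Section 5 gives examples and limitations. All proofs are in the Appendix.

**Notation.** Observations are indexed by $i,l$, responses by $j,j'$, and predictors by $k$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The standard normal distribution function is $\Phi$, and $\phi=2\Phi-1$. Limits are taken as $n\to\infty$. Singular matrices in (1.1) are inverted in the Moore–Penrose sense.

## 2. Existing Rank Canonical Correlations

### 2.1. The Kendall score

Let $\mathcal E$ be the space of antisymmetric $n\times n$ arrays, with inner product

$$
\langle s,t\rangle=\frac1{n(n-1)}\sum_{i\ne l}s_{il}t_{il}.
$$

The *sign array* of a sample $x_1,\dots,x_n$ without ties has entries ${\rm sgn}(x_i-x_l)$. It has unit norm, and Kendall's correlation is the inner product of two sign arrays. Hence $\widehat\omega_k$ is the squared length of the projection of the sign array of predictor $k$ on the span of the sign arrays of the responses. The space $\mathcal E$ has dimension $\binom n2$.

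### 2.2. The Spearman score

For $x\in\mathbb R^n$, let $\nabla x\in\mathcal E$ have entries $x_i-x_l$. Let $\Pi_1$ project on the range $\mathcal E_1$ of $\nabla$, and let $\Pi_2=I-\Pi_1$. This is the decomposition into gradient and cyclic parts (Jiang et al. (2011)). Direct calculation gives

$$
\nabla\nabla^{\rm T}=\frac{2}{n-1}\Pi_1,\qquad \Pi_1t=\nabla\bar t,\qquad \bar t_i=\frac1n\sum_lt_{il}.
$$

For a sign array, $\bar t$ is $2/n$ times the vector of centered ranks. For two sign arrays, therefore,

$$
\widehat\tau=\langle\Pi_1s,\Pi_1t\rangle+\langle\Pi_2s,\Pi_2t\rangle
=\frac{2(n+1)}{3n}\,\widehat r+\frac{n-2}{3n}\,\widehat o . \tag{2.1}
$$

This classical identity (Hoeffding (1948); Daniels (1950)) defines $\widehat o$, which is the circular rank correlation of Fisher and Lee (1982).

The Spearman score is a normalized squared projection within $\mathcal E_1$, which has dimension $n-1$. It equals one for every predictor once the rank vectors of the responses span that space.

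## 3. A New Expansion of the Kendall Score

### 3.1. The model

Let $X=(X_1,\dots,X_p)$ have any joint distribution with continuous marginal distribution functions $F_k$. The responses are

$$
Y_j=g_j\{\xi_j\mu_j(X)+\varepsilon_j\},\qquad j=1,\dots,q. \tag{3.1}
$$

The links $g_j$ are unknown and strictly increasing. The functions $\mu_j$ are unknown and centered. The error vector is $N(0,\Omega)$ and independent of $X$, where $\Omega$ is a correlation matrix.

The $\xi_j$ are independent uniform signs, drawn once and independently of everything else. Given the signs, we observe $n$ independent copies of $(X,Y)$. If $\Omega=I$, the joint law of the scores is the same for every sign pattern, because reversing a response leaves (1.1) unchanged. In that case the signs may be fixed arbitrarily.

Let $\beta>0$ satisfy $E\exp\{|\mu_j(X)|/\beta\}\le2$ for all $j$, and put $\theta=n\sqrt q\,\beta^2$. We use the following conditions, with fixed $\delta>0$ and $K\ge1$.

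**(C1)** $n^{1+\delta}\le q\le n^{2-\delta}$ and $\log p\le n^{o(1)}$.

**(C2)** The eigenvalues of $\Omega$ lie in $[1/K,K]$.

**(C3)** $\theta\le n^{o(1)}$.

**(C3′)** $\Omega=I$ and $n\beta^2\le n^{-\delta}$.

The detection boundary lies at $\theta\asymp\sqrt{\log p}$, so (C3) is a local condition. Condition (C3′) allows much stronger signals. In particular, the total strength $q\beta^2$ may be fixed or divergent.

### 3.2. The expansion

The Kendall and Spearman matrices of the errors are $\Sigma_K=(2/\pi)\arcsin\Omega$ and $\Sigma_S=(6/\pi)\arcsin(\Omega/2)$, computed entrywise. Define

$$
\Gamma=\Sigma_K-\tfrac23\Sigma_S,\qquad
a=\frac{3(n-1)}{2\,{\rm tr}(\Gamma^{-1}\Sigma_S)},\qquad
v^2=\frac n{q^2}+\frac1{n^2},\qquad \sigma=\sqrt q\,v^2 .
$$

Lemma 2 shows that $\Gamma$ is well conditioned and that $a\asymp n/q$. If $\Omega=I$, then $\Gamma=I/3$ and $a=(n-1)/(2q)$.

Let $\widehat{\mathbf o}_k$ contain the circular rank correlations of predictor $k$ with the responses. Set

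$$
\mathbf y_k=a\,\frac{2(n+1)}{3n}\,\widehat{\mathbf r}_k+\frac{n-2}{3n}\,\widehat{\mathbf o}_k,
\qquad
\widetilde\omega_k=\mathbf y_k^{\rm T}\Gamma^{-1}\mathbf y_k . \tag{3.2}
$$

Let $\omega_0$ and $\widetilde\omega_0$ be the means of $\widehat\omega_k$ and $\widetilde\omega_k$ when all $\mu_j$ vanish. They do not depend on $k$.

**Theorem 1.** *Assume* (C1), (C2), *and either* (C3) *or* (C3′). *Then $\omega_0\to2/3$. There is $c>0$ such that, with probability tending to one, $\widehat\Sigma_K$ is invertible, every Spearman score equals one, and*

$$
\max_{k\le p}\big|(\widehat\omega_k-\omega_0)-(\widetilde\omega_k-\widetilde\omega_0)\big|\le n^{-c}(1+\theta)\sigma .
$$

**Remark 1.** Comparing (3.2) with (2.1) shows that the inverse in (1.1) shrinks the Spearman part of Kendall's tau by the factor $a\asymp n/q$ and leaves the circular part intact. Under independence, $\widehat r$ has order $n^{-1/2}$ and $\widehat o$ has order $n^{-1}$. The two terms of $\mathbf y_k$ therefore balance at $q\asymp n^{3/2}$.

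## 4. The Sure Screening Property

Define

$$
M_{kj}(u)=E\big[\mu_j(X)\,1\{F_k(X_k)\le u\}\big],\qquad
\mathcal L_{kj}=\Big(\int_0^1M_{kj}\Big)^2,\qquad
\mathcal N_{kj}=\int_0^1M_{kj}^2-\mathcal L_{kj}.
$$

The sum $\mathcal L_{kj}+\mathcal N_{kj}$ is the cumulative covariance of Zhou et al. (2020). The term $\mathcal L_{kj}$ is the squared covariance between $\mu_j(X)$ and $F_k(X_k)$, so it measures monotone association. Because $M_{kj}$ is continuous and $M_{kj}(0)=0$, the term $\mathcal N_{kj}$ vanishes if and only if $E\{\mu_j(X)\mid X_k\}=0$ almost surely. We take the active set to be

$$
\mathcal A=\big\{k: E\{\mu_j(X)\mid X_k\}\text{ is not almost surely zero for some }j\big\}.
$$

With $c_*=2/\sqrt3-1$, let

$$
\Delta_k=\frac{16}{\pi}\sum_{j=1}^q(\Gamma^{-1})_{jj}\Big(a^2\mathcal L_{kj}+\frac{c_*}{n}\mathcal N_{kj}\Big).
$$

**Theorem 2.** *Under the conditions of Theorem 1, there are $c,C>0$, depending only on $\delta$ and $K$, for which the following hold.*

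1. *With probability tending to one,*
$$
\max_{k\le p}|\widehat\omega_k-\omega_0-\Delta_k|\le\sigma\{C\log^5(np)+n^{-c}\theta\}.
$$

2. *Suppose that*
$$
\min_{k\in\mathcal A}\ \sum_{j=1}^q\frac{n^3\mathcal L_{kj}+q^2\mathcal N_{kj}}{n^3+q^2}
\ \ge\ C\Big\{\frac{\sqrt q}{n}\log^5(np)+n^{-c}q\beta^2\Big\}. \tag{4.1}
$$
*Then, with probability tending to one, the $|\mathcal A|$ largest Kendall scores are exactly those of the predictors in $\mathcal A$.*

Under (C3), the last term of (4.1) is negligible. The condition does not involve the population canonical correlation. For $q\ge n^{3/2}$, the sum on its left is at least $\frac12\sum_j\mathcal N_{kj}$, which is positive for every active predictor.

For independent errors, we can identify the constants. Put

$$
\lambda=\frac{2q^2}{n^3},\qquad Q(\lambda)=\Big(1+\frac{62}{25}\lambda+\frac{31}{25}\lambda^2\Big)^{1/2},\qquad
\sigma_*=\frac{\sqrt2\,n}{3q^{3/2}}Q(\lambda),
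$$

$$
z_k=\frac{36}{\pi}\,\frac{n}{\sqrt{2q}}\,\frac{\sum_j(\mathcal L_{kj}+2c_*\lambda\,\mathcal N_{kj})}{Q(\lambda)} .
$$

**Theorem 3.** *Assume* (C1), (C3), *and $\Omega=I$.*

1. *For any sequence of indices $k$, $(\widehat\omega_k-\omega_0)/\sigma_*-z_k$ converges in distribution to $N(0,1)$.*

2. *Let $p\to\infty$, $|\mathcal A|\le p^{o(1)}$, and fix $\eta\in(0,1)$.*

   *(a) If $\min_{k\in\mathcal A}z_k\ge(1+\eta)\sqrt{2\log p}$, then thresholding the scores at $\omega_0+(1+\eta/2)\sigma_*\sqrt{2\log p}$ selects exactly $\mathcal A$ with probability tending to one.*

   *(b) If $z_k\le(1-\eta)\sqrt{2\log p}$ for some $k\in\mathcal A$, then any deterministic threshold that retains $k$ with probability bounded away from zero retains at least $p^{\eta}$ inactive predictors in expectation, for large $n$.*

The last result applies to all procedures, including those that know the links, the shape of the regression function, and $\Omega$.

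**Theorem 4.** *Let the predictors be independent with a fixed common law, and let $\psi$ be a fixed function with $E\psi(X_1)=0$ and $E\psi(X_1)^2=1$. In* (3.1), *let $\mu_j(X)=(\rho/q)^{1/2}\psi(X_\kappa)$, where $\kappa$ is uniform on $\{1,\dots,p\}$. Assume* (C2), *$p\to\infty$, and $\log p=o(q)$. Fix $\eta\in(0,1)$, and suppose that*

$$
\rho\le\frac{1-\eta}{K}\,\frac{\sqrt{q\log p}}{n},
\qquad\text{or that}\qquad
\Omega=I\ \text{ and }\ \rho\le(1-\eta)\frac{2\sqrt{q\log p}}{n}.
$$

*Then every procedure that selects at most $p^{o(1)}$ predictors misses $\kappa$ with probability tending to one.*

## 5. Examples and Limitations

### 5.1. Examples

Take independent standard normal predictors and $\mu_j(X)=(\rho/q)^{1/2}\psi(X_1)$. Here $\psi$ is fixed, and $\psi(X_1)$ is standardized and sub-exponential. Suppose that $\psi(X_1)$ is correlated with $\Phi(X_1)$, or that $q\ge n^{3/2}$. Then the left side of (4.1) has order $\rho$, and (4.1) reduces to

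$$
\rho\ge C_\psi\,\frac{\sqrt q}{n}\log^5(np).
$$

This matches Theorem 4 up to logarithmic factors. For independent errors, Theorem 2 also covers every fixed $\rho>0$ throughout (C1), after decreasing $\delta$ if necessary. By Theorem 4, no procedure finds such a signal when $q\ge n^2$, so the exponent two cannot be increased.

In the next two examples, $\Omega=I$. Then $z_1=e(\lambda)n\rho/\sqrt{2q}$ for a function $e$, and the boundary in Theorem 3 is $\rho=2\sqrt{q\log p}/\{n\,e(\lambda)\}$. Thus $e(\lambda)$ is the efficiency relative to the bound of Theorem 4.

**Example 1.** For $\psi(x)=x$, we have $\sum_j\mathcal L_{1j}=\rho/(4\pi)$ and $\sum_j\mathcal N_{1j}=c_*\rho/(4\pi)$. Hence

$$
e(\lambda)=\frac9{\pi^2}\,\frac{1+2c_*^2\lambda}{Q(\lambda)} .
$$

For $q=o(n^{3/2})$, this tends to $9/\pi^2$, the classical efficiency of Kendall's tau. In that range, estimating and inverting the $q\times q$ matrix costs nothing to first order. As $\lambda\to\infty$, the efficiency decreases to about $0.039$.

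**Example 2.** For $\psi(x)=(x^2-1)/\sqrt2$, symmetry gives $\tau(X_1,Y_j)=0$ for every $j$, so the population score is zero. We have $\mathcal L_{1j}=0$ and $\sum_j\mathcal N_{1j}=\rho/(12\sqrt3\pi)$. Hence

$$
e(\lambda)=\frac{2\sqrt3\,c_*}{\pi^2}\,\frac{\lambda}{Q(\lambda)} .
$$

If $q\le n^{3/2-\eta}$, then $z_1\to0$ under (C3), and the score of $X_1$ has the same limit law as that of a noise predictor. If $q/n^{3/2}\to\infty$, the efficiency tends to about $0.049$. The Kendall score then detects this quadratic effect more efficiently than a linear one.

### 5.2. Limitations

The results are asymptotic. They do not cover $q\asymp n$, so they give only a qualitative account of the genomic experiment in Section 1. Condition (C2) excludes strong common factors in the errors. For correlated errors, we have not removed the random signs, the local condition (C3), or the extra logarithms.

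## Appendix

### A.1. Conventions and tools

We take $n$ large. The constants $c,C>0$ depend only on $\delta$ and $K$, and may change from line to line. We write $E_0$ for expectation when all $\mu_j$ vanish, and $\|Z\|_m=(E\|Z\|^m)^{1/m}$.

For deterministic $x>0$, the notation $Z\prec x$ means that $\|Z\|_m\le(Cm)^Cx$ for all $m\ge\log n$. Such bounds can be added and multiplied, and they pass to maxima of $n^{C}$ variables. By Markov's inequality, $Z\prec x$ implies $\Pr(\|Z\|>n^\eta x)\le\exp(-n^{c\eta})$ for each fixed $\eta>0$.

If $\|Z\|\le n^C$ and $x\ge n^{-C}$, an event of probability $\exp(-n^c)$ can be ignored when proving $Z\prec x$. Its contribution is negligible for $m\le n^{c/2}$, and the bound is trivial for larger $m$.

We use two standard tools. The first is decoupling (de la Peña and Giné (1999), Theorem 3.1.1). For independent $Z_i$, an independent copy $(Z_i')$, and functions $f_{il}$ with values in a normed space,

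$$
\Big\|\sum_{i\ne l}f_{il}(Z_i,Z_l)\Big\|_m\le8\Big\|\sum_{i\ne l}f_{il}(Z_i,Z'_l)\Big\|_m . \tag{A.1}
$$

The second follows from symmetrization and the matrix Khinchin inequality (Rudelson (1999); Chen, Gittens and Tropp (2012)). For independent matrices $Z_i$ with dimensions at most $n^2$, and $m\ge\log n$,

$$
\Big\|\sum(Z_i-EZ_i)\Big\|_m\le C\sqrt m\,\Big\|\Big(\sum\|Z_i\|^2\Big)^{1/2}\Big\|_m . \tag{A.2}
$$

If the $Z_i$ are positive semidefinite and $B=\big\|\max_i\|Z_i\|\big\|_m$, then

$$
\Big\|\sum(Z_i-EZ_i)\Big\|_m\le C\Big(mB\,\Big\|\sum EZ_i\Big\|\Big)^{1/2}+CmB. \tag{A.3}
$$

By *column $j$* we mean $\xi_j$ together with the $n$ errors of response $j$. The next lemma combines the spectral gap of the Gaussian Gibbs sampler (Amit (1991)) with an argument of the type used by Aida and Stroock (1994).

**Lemma 1.** *Let $F,F_1,\dots,F_q$ be bounded functions of the columns, where $F_j$ does not depend on column $j$. Put $D^2=\sum_j(F-F_j)^2$. Then $\|F-EF\|_m\le Cm\|D\|_m$ for $m\ge2$.*

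**Proof.** First consider a function $G$ of the errors alone. Write the error matrix as a standard Gaussian matrix times $\Omega^{1/2}$. Let $u_j$ be the unit vector along the $j$th column of $\Omega^{-1/2}$, and put $P_j=I_n\otimes u_ju_j^{\rm T}$. By (C2), $\sum_jP_j\succeq K^{-2}I$.

On the Wiener chaos of order $r\ge1$, conditional expectation given all columns except $j$ acts as $(I-P_j)^{\otimes r}$. Moreover, $I-(I-P_j)^{\otimes r}\succeq P_j\otimes I^{\otimes(r-1)}$. Summing over $j$ gives

$$
{\rm var}(G)\le K^2\sum_jE\,{\rm var}(G\mid\text{columns other than }j).
$$

Adding the Efron–Stein inequality for the signs yields ${\rm var}(G)\le(K^2+1)\sum_jE(G-G_j)^2$ for any function $G$ of the columns and any $G_j$ free of column $j$.

Subtract a median of $F$ from $F$ and from all $F_j$. Take $G=F_+^{m/2}$ and $G_j=(F_j)_+^{m/2}$. Since $G=0$ with probability at least $1/2$, we have $EG^2\le2\,{\rm var}(G)$. Also,

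$$
|G-G_j|\le\tfrac m2(|F|+D)^{m/2-1}|F-F_j|.
$$

The same argument applies to $-F$. Hölder's inequality gives

$$
\|F\|_m^m\le Cm^2(\|F\|_m+\|D\|_m)^{m-2}\|D\|_m^2 .
$$

If $\|F\|_m\ge m\|D\|_m$, the middle factor is at most $e\|F\|_m^{m-2}$. In either case $\|F\|_m\le Cm\|D\|_m$. Finally, $\|F-EF\|_m\le2\|F\|_m$. ∎

Let $h(u,u')={\rm sgn}(u-u')-2(u-u')$ on $[0,1]^2$. If $V$ is uniform on $[0,1]$, then $h(u,V)$ is uniform on $[-1,1]$ for every $u$. For $x,x'\in\mathbb R^q$, let $\mathbf h(x,x')$ have coordinates $h\{\Phi(x_j),\Phi(x_j')\}$. Put $G(x)=E\,\mathbf h(x,\varepsilon)\mathbf h(x,\varepsilon)^{\rm T}$.

**Lemma 2.** *For centered square-integrable variables $f_j=f_j(\varepsilon_j)$,*

$$
K^{-1}\sum_jEf_j^2\le E\Big(\sum_jf_j\Big)^2\le K\sum_jEf_j^2,\qquad
|Ef_jf_{j'}|\le|\Omega_{jj'}|\,\|f_j\|_2\|f_{j'}\|_2 .
$$

*The eigenvalues of $\Sigma_S$, $3G(x)$, and $3\Gamma$ lie in $[1/K,K]$.*

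**Proof.** The inequalities are known; see Guo and Zhang (2022). In a Hermite expansion, the normalized terms of order $r$ have covariance matrix $(\Omega_{jj'}^r)$. Its eigenvalues lie in $[1/K,K]$ by Schur's product theorem, and its entries are bounded by $|\Omega_{jj'}|$.

Apply the first inequality to multiples of $\phi(\varepsilon_j)$ and of the coordinates of $\mathbf h(x,\varepsilon)$. This gives the claims for $\Sigma_S$ and $G(x)$. The vector $\{{\rm sgn}(\varepsilon_j-\varepsilon'_j)\}_j$ is the sum of the uncorrelated vectors $\phi(\varepsilon)$, $-\phi(\varepsilon')$, and $\mathbf h(\varepsilon,\varepsilon')$. Hence $\Gamma=EG(\varepsilon)$. ∎

**Lemma 3.** *Let $t$ be the sign array of independent uniform variables $V_1,\dots,V_n$, and let $h_V=\{h(V_i,V_l)\}$. For any fixed linear map $A$ from $\mathcal E$ to a Euclidean space, and $m\ge2$,*

$$
\|Ah_V\|_m\le\frac{Cm}{n}\|A\|_{\rm F},\qquad
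\|At\|_m\le Cm\Big(\frac{\|A\Pi_1\|_{\rm F}}{\sqrt n}+\frac{\|A\Pi_2\|_{\rm F}}{n}\Big).
$$

*The covariance operator of $t$ is*

$$
\frac{2}{3(n-1)}\Pi_1+\frac{2}{3n(n-1)}I. \tag{A.4}
$$

**Proof.** We have $t=\nabla(2V-1)+h_V$. The variables $2V_i-1$ and $h(V_i,V_l)$, $i<l$, are centered and uncorrelated, with variance $1/3$. This gives (A.4).

By symmetrization and Khinchin's inequality,

$$
\|A\nabla(2V-1)\|_m\le C\sqrt m\,\|A\nabla\|_{\rm F}\le C\sqrt{m/n}\,\|A\Pi_1\|_{\rm F}.
$$

Next, $Ah_V=\sum_{i<l}h(V_i,V_l)x_{il}$, where $\sum\|x_{il}\|^2=2\|A\|_{\rm F}^2/\{n(n-1)\}$. The kernel is bounded by one and is centered in each argument. Apply (A.1), and symmetrize in each argument. Then use the bound $\|\sum\epsilon_i\epsilon_l'x'_{il}\|_m\le m(\sum\|x'_{il}\|^2)^{1/2}$, valid for independent uniform signs and fixed vectors $x'_{il}$. This proves the first inequality, and the second follows by addition. ∎

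### A.2. Proof of the expansion

Let $s_j$ be the sign array of response $j$, and let $S:\mathbb R^q\to\mathcal E$ have columns $s_j$. Put

$$
U=\Pi_1S,\qquad W=\Pi_2S,\qquad \widehat\Gamma=W^{\rm T}W,\qquad \zeta=\sqrt{n/q}+\sqrt q/n\le2n^{-\delta/2}.
$$

Then $\widehat\Sigma_K=U^{\rm T}U+\widehat\Gamma$. We write $\mathbf e_j$ for a coordinate vector.

**Lemma 4.** *If all $\mu_j$ vanish, then*

$$
\widehat\Gamma-\Gamma\prec\sqrt q/n,\qquad aU\Gamma^{-1}U^{\rm T}-\Pi_1\prec\zeta,\qquad U\Gamma^{-1}\mathbf e_j\prec1 .
$$

**Proof.** Let $\varepsilon_i\in\mathbb R^q$ be the errors of observation $i$. Write $S=\nabla F+H$, where $F=\{\phi(\varepsilon_{ij})\}$ is $n\times q$ and $H$ has rows $\mathbf h_{il}=\mathbf h(\varepsilon_i,\varepsilon_l)$.

For fixed $x$, let $B(x)$ be the $n\times q$ matrix with rows $\mathbf h(\varepsilon_i,x)$. The rows are independent, have squared norm at most $q$, and have second moment $G(x)$. By (A.3) and $q\ge n$, $\|B(x)\|^2\prec q$ uniformly in $x$.

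By (A.1), we can bound $n(n-1)(H^{\rm T}H-\Gamma)$ by bounding

$$
\sum_l\{Z_l-E(Z_l\mid\varepsilon)\}+(n-1)\sum_i\{G(\varepsilon_i)-\Gamma\},
\qquad
Z_l=\sum_{i\ne l}\mathbf h(\varepsilon_i,\varepsilon_l')\mathbf h(\varepsilon_i,\varepsilon_l')^{\rm T}.
$$

We have $\|Z_l\|\le\|B(\varepsilon'_l)\|^2\prec q$ and $\|\sum_lE(Z_l\mid\varepsilon)\|\le Cn^2$. Applying (A.3) conditionally on $\varepsilon$ shows that the first sum is $\prec n\sqrt q$. The second term is $\prec n^{3/2}$ by (A.2). Thus $H^{\rm T}H-\Gamma\prec\sqrt q/n$.

Next, $\Pi_1H=n^{-1}\nabla\sum_{i\ne l}\mathbf e_i\mathbf h_{il}^{\rm T}$. After decoupling, the sum consists of the matrices $B(\varepsilon_l')$ with row $l$ set to zero. Given $\varepsilon$, these are independent and centered, so the sum is $\prec\sqrt{nq}$ by (A.2). Hence $\Pi_1H\prec\sqrt q/n$. The first claim follows from $\widehat\Gamma=H^{\rm T}H-H^{\rm T}\Pi_1H$.

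For a unit vector $x\in\mathbb R^n$, $\|\Gamma^{-1/2}F^{\rm T}x\|$ is a $C$-Lipschitz function of a standard Gaussian matrix. Its mean square is ${\rm tr}(\Gamma^{-1}\Sigma_S)/3=(n-1)/(2a)\asymp q$. Gaussian concentration and a $1/4$-net of size $9^n$ give

$$
F\Gamma^{-1}F^{\rm T}-\frac{n-1}{2a}I\prec\sqrt{nq}.
$$

Thus $a\nabla F\Gamma^{-1}F^{\rm T}\nabla^{\rm T}-\Pi_1\prec\sqrt{n/q}$. Replacing $\nabla F$ by $U=\nabla F+\Pi_1H$ changes this by a term $\prec n^{-1/2}\le\zeta$. This proves the second claim.

Finally, $\|F\Gamma^{-1}\mathbf e_j\|$ is $C$-Lipschitz with mean square at most $Cn$. Together with the bound on $\Pi_1H$, this proves the third claim. ∎

Fix a predictor and drop the index $k$. Let $t$ be its sign array, and put

$$
t_1=\Pi_1t,\qquad t_2=\Pi_2t,\qquad \tilde t=at_1+t_2 .
$$

By (2.1), $\mathbf y=S^{\rm T}\tilde t$. Let $R=\widehat\omega-\widetilde\omega$. Let $R_j$ be the same difference with response $j$ deleted, keeping $a$ unchanged and deleting row and column $j$ of $\Gamma$.

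Let $\mathcal G$ be the event that both $\|\widehat\Gamma-\Gamma\|$ and $\|aU\Gamma^{-1}U^{\rm T}-\Pi_1\|$ are at most $n^{-\delta/4}$. On $\mathcal G$, the range of $U$ is $\mathcal E_1$, the matrix $\widehat\Sigma_K$ is invertible, and

$$
\|W\|+\|\widehat\Gamma^{-1}\|+\|\widehat\Sigma_K^{-1}\|\le C,\qquad \|U\|\le C\sqrt{q/n}.
$$

On this event, define $N=(\Pi_1+U\widehat\Gamma^{-1}U^{\rm T})^{-1}$ as an operator on $\mathcal E_1$. Then $\|N\|\le Ca$ and

$$
\|N-a\Pi_1\|\le Ca\big(a+\|\widehat\Gamma-\Gamma\|+\|aU\Gamma^{-1}U^{\rm T}-\Pi_1\|\big). \tag{A.5}
$$

Let $\gamma=\widehat\Sigma_K^{-1}S^{\rm T}t$ be the least squares coefficient, and let $e=t-S\gamma$ be the residual. The normal equations $S^{\rm T}e=0$ give

$$
\gamma=\widehat\Gamma^{-1}(U^{\rm T}\Pi_1e+W^{\rm T}t_2),\qquad
\Pi_1e=N(t_1-U\widehat\Gamma^{-1}W^{\rm T}t_2),\qquad
\Pi_2e=t_2-W\gamma. \tag{A.6}
$$

**Lemma 5.** *If all $\mu_j$ vanish, then $R-(\omega_0-\widetilde\omega_0)\prec\zeta\sigma$ for every fixed sign array $t$. Also, $\omega_0\to2/3$.*

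**Proof.** The rows of the error matrix are exchangeable. Hence the joint law of $R,R_1,\dots,R_q$ is the same for every fixed $t$ and for a uniformly random $t$ independent of the responses. By Lemma 1, it suffices to prove

$$
D=\Big\{\sum_j(R-R_j)^2\Big\}^{1/2}\prec\zeta\sigma
$$

for random $t$. By Lemma 4, we may work on $\mathcal G$, which does not involve $t$.

Put $\widetilde\gamma=\Gamma^{-1}\mathbf y$. The formula for deleting one regressor gives

$$
R-R_j=\frac{\gamma_j^2}{(\widehat\Sigma_K^{-1})_{jj}}-\frac{\widetilde\gamma_j^2}{(\Gamma^{-1})_{jj}} . \tag{A.7}
$$

Both denominators are at least one, because $\widehat\Sigma_K$ and $\Gamma$ have diagonal entries at most one. Therefore

$$
D\le\max_j(|\gamma_j|+|\widetilde\gamma_j|)\,\|\gamma-\widetilde\gamma\|
+\max_j\widetilde\gamma_j^2\,\|\widehat\Sigma_K^{-1}-\Gamma^{-1}\|_{\rm F}. \tag{A.8}
$$

The matrix $\widehat\Gamma^{-1}-\widehat\Sigma_K^{-1}$ has rank at most $n$ and norm at most $C$. Thus

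$$
\|\widehat\Sigma_K^{-1}-\Gamma^{-1}\|_{\rm F}\le C\sqrt n+C\sqrt q\,\|\widehat\Gamma-\Gamma\|\prec\zeta\sqrt q. \tag{A.9}
$$

Since $\widehat\Sigma_K^{-1}U^{\rm T}=\widehat\Gamma^{-1}U^{\rm T}N$, we can write

$$
\gamma=\widehat\Gamma^{-1}U^{\rm T}Nt_1+\widehat\Sigma_K^{-1}W^{\rm T}t_2,\qquad
\widetilde\gamma=a\Gamma^{-1}U^{\rm T}t_1+\Gamma^{-1}W^{\rm T}t_2 .
$$

By (A.5), the two maps acting on $t_1$ differ by an operator of rank at most $n$ and norm $\prec\zeta a\sqrt{q/n}$. By (A.9), the two maps acting on $t_2$ differ by $\prec\zeta\sqrt q$ in Frobenius norm. Apply Lemma 3 conditionally on the responses. Since $v\asymp a/\sqrt n+1/n$, we obtain

$$
\gamma-\widetilde\gamma\prec\zeta\sqrt q\,v .
$$

For single coordinates, Lemma 4 gives

$$
\|NU\widehat\Gamma^{-1}\mathbf e_j\|\le Ca\big(\|U\Gamma^{-1}\mathbf e_j\|+\|U\|\,\|\widehat\Gamma-\Gamma\|\big)\prec a+n^{-1/2},
$$

and $\|W\widehat\Sigma_K^{-1}\mathbf e_j\|\le C$. Lemma 3 now gives $\gamma_j\prec v$. In the same way, $\widetilde\gamma_j\prec v$. Substitution in (A.8) yields $D\prec\zeta\sqrt q\,v^2=\zeta\sigma$.

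Finally, (A.6) gives $\|\Pi_1e\|\le Ca\sqrt{q/n}\le C\zeta$ and $\Pi_2e-t_2\prec\sqrt q\,v\le\zeta$. Since $\widehat\omega=1-\|e\|^2$ and $\|t_2\|^2\to1/3$, we get $\omega_0\to2/3$. ∎

Let $\boldsymbol\mu_j=(\mu_{1j},\dots,\mu_{nj})$ contain the values of $\mu_j$ at the observed predictors. Given the predictors, let $\Lambda$ be the density of the latent matrix $(\xi_j\mu_{ij}+\varepsilon_{ij})$ with respect to its null law. Let $\Lambda_j$ be the corresponding density of its $j$th column. The signs are integrated out in both.

**Lemma 6.** *If $\max_j\|\boldsymbol\mu_j\|^2\le b\le1/(2K)$, then, given the predictors,*

$$
E_0\Lambda^2\le\exp(K^2qb^2),\qquad E_0(\Lambda_j-1)^2\le b^2 .
$$

**Proof.** We use the usual second moment calculation for Gaussian mixtures. It gives $E_0\Lambda^2=E\exp(\xi^{\rm T}A\xi')$, where $\xi'$ is an independent copy of $\xi$ and $A_{jj'}=(\Omega^{-1})_{jj'}\boldsymbol\mu_j^{\rm T}\boldsymbol\mu_{j'}$. Schur's theorem gives $\|A\|\le Kb$.

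Since $\cosh x\le e^{x^2/2}$, replacing $\xi'$ and then $\xi$ by standard Gaussian vectors can only increase the expectation. It is therefore at most $\det(I-A^2)^{-1/2}\le\exp(q\|A\|^2)$. Similarly, $E_0\Lambda_j^2=\cosh\|\boldsymbol\mu_j\|^2\le1+b^2$. ∎

Put $\beta_*=4\beta\log n$ and $b=n\beta_*^2$. Under either (C3) or (C3′), $b\le n^{-\delta/2}$. For predictor $k$, write $V_i=F_k(X_{ik})$ and $M^0_{kj}=M_{kj}-\int M_{kj}$. Integration by parts gives

$$
E\{(2V_l-1)\mu_{lj}\}=-2\int M_{kj},\qquad E\{h(u,V_l)\mu_{lj}\}=2M_{kj}^0(u).
$$

Let $\mathcal X$ be the event that, for all $i,j,k$, we have $|\mu_{ij}|\le\beta_*$, $|\bar t_i-(2V_i-1)|\le n^{-1/3}$, and

$$
\begin{gathered}
\Big|\frac1n\sum_l(2V_l-1)\mu_{lj}+2\int M_{kj}\Big|\le\beta n^{-1/3},\qquad
\Big|\frac1n\sum_lh(V_i,V_l)\mu_{lj}-2M^0_{kj}(V_i)\Big|\le\beta n^{-1/3},\\
\Big|\frac1n\sum_lM^0_{kj}(V_l)^2-\mathcal N_{kj}\Big|\le\beta^2n^{-1/3}.
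\end{gathered} \tag{A.10}
$$

The bound on the $\mu_{ij}$ fails with probability at most $2nq/n^4$. Each other bound fails with probability at most $2\exp(-cn^{1/3})$, by Bernstein's inequality, conditioning on observation $i$ where it appears. By (C1), $\Pr(\mathcal X)\to1$. From here to the end of the proof of Theorem 3, we condition on predictors in $\mathcal X$.

**Proof of Theorem 1.** It suffices to show that $\Pr(\mathcal G)\to1$ and that, for each predictor,

$$
\Pr\big\{|R-(\omega_0-\widetilde\omega_0)|>n^{-c}(1+\theta)\sigma\big\}\le\exp(-n^c). \tag{A.11}
$$

*Case* (C3). Here $qb^2\le n^{o(1)}$. By Lemma 6 and the Cauchy–Schwarz inequality, an event of null probability $\exp(-n^c)$ has probability at most $\exp(n^{o(1)}-n^c/2)$. Lemmas 4 and 5 give both claims.

*Case* (C3′). Now the $s_j$ are independent and $\Gamma=I/3$. For $x\in\mathcal E$, put $|x|_*=\|\Pi_1x\|/\sqrt n+\|\Pi_2x\|/n$. By Lemma 6 and Cauchy–Schwarz, the bound on $\|At\|_m$ in Lemma 3 also holds for $s_j$, and

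$$
\big|(E-E_0)\langle x,s_j\rangle\langle x',s_j\rangle\big|\le Cb\,|x|_*|x'|_* . \tag{A.12}
$$

Put $\zeta'=\zeta+b$. Apply (A.3) to $UU^{\rm T}$ and $WW^{\rm T}$, which are sums of independent matrices of norm at most one. By (A.4) and (A.12),

$$
3aUU^{\rm T}-\Pi_1\prec\zeta',\qquad W\prec1 .
$$

The diagonal entries of $\widehat\Gamma$ equal $(n-2)/(3n)$. Decouple its off-diagonal part over the responses. Given $W$, the resulting matrix has independent columns $x_j$, where $x_j$ is $W^{\rm T}s_j'$ with entry $j$ set to zero. By Lemma 3, $x_j\prec\sqrt q/n$ and $\|E(x_jx_j^{\rm T}\mid W)\|\le C\|W\|^2/n^2$. Thus (A.3) gives $\widehat\Gamma-\Gamma\prec\sqrt q/n$. In particular, $\Pr(\mathcal G^c)\le\exp(-n^c)$.

For a fixed sign array $t$, we have $\langle t_2,s_j\rangle\prec1/n$, and hence $W^{\rm T}t_2\prec\sqrt q/n$. The vector $UW^{\rm T}t_2=\sum_j\langle t_2,s_j\rangle\Pi_1s_j$ is a sum of independent terms. Their means have norm at most $Cbn^{-3/2}$, by (A.4) and (A.12). By (A.2),

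$$
UW^{\rm T}t_2\prec\sqrt q/n+bqn^{-3/2}\le\zeta'qn^{-3/2}.
$$

On $\mathcal G$, it follows that $U\widehat\Gamma^{-1}W^{\rm T}t_2\prec\zeta'qn^{-3/2}$. Equations (A.5) and (A.6) now yield

$$
\Pi_1e-at_1\prec\zeta'(a+n^{-1/2}),\qquad \Pi_2e-t_2\prec\zeta' .
$$

Consequently,

$$
|e-\tilde t|_*\prec\zeta'v,\qquad \|e\|^2-\tfrac13\prec\zeta'. \tag{A.13}
$$

These estimates hold for every fixed sign array. They also hold after deleting response $j$, which changes $a$ only by a relative amount $O(1/q)$. Let $e_j(t)$ be the residual of $t$ on the responses other than $j$. Then

$$
R-R_j=\frac{\langle e_j(t),s_j\rangle^2}{\|e_j(s_j)\|^2}-3\langle\tilde t,s_j\rangle^2 .
$$

The residual $e_j(t)$ is independent of $s_j$. Lemma 3 and (A.13) give $\langle e_j(t)-\tilde t,s_j\rangle\prec\zeta'v$, and also $\langle\tilde t,s_j\rangle\prec v$. Conditioning on $s_j$ in (A.13) gives $\|e_j(s_j)\|^2-1/3\prec\zeta'$. Hence $R-R_j\prec\zeta'v^2$, and Lemma 1 gives $R-ER\prec\zeta'\sigma$.

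To compare $ER$ with $E_0R$, replace $\mu_1,\dots,\mu_q$ by zero one at a time. The preceding bounds hold for every intermediate model. Since $R_j$ is independent of column $j$, step $j$ changes the mean by $|E\{(R-R_j)(\Lambda_j-1)\}|$, computed with $\mu_j=0$. This is at most $b\|R-R_j\|_2$. Therefore

$$
|ER-E_0R|\le(\log n)^C\zeta'qbv^2\le n^{-c}\theta\sigma .
$$

This proves (A.11). ∎

### A.3. Proofs of the screening results

**Lemma 7.** *On $\mathcal X$, $|E\widetilde\omega_k-\widetilde\omega_0-\Delta_k|\le n^{-c}\theta\sigma$ for every $k$.*

**Proof.** Note that $\theta\sigma\asymp q\beta^2(a^2+1/n)$. It therefore suffices to bound each error by $n^{-c}q\beta_*^2(a^2+1/n)$.

Put $d^j_{il}=\xi_j(\mu_{ij}-\mu_{lj})$. The entries of $\tilde t$ are bounded by three, and

$$
y_j=\frac1{n(n-1)}\sum_{i\ne l}\tilde t_{il}\,{\rm sgn}(\varepsilon_{ij}-\varepsilon_{lj}+d_{il}^j).
$$

Given the signs, take the Hoeffding decomposition of $y_j$ with respect to the independent error vectors. Its parts of orders zero, one, and two contribute separately to $E\widetilde\omega=\sum_{j,j'}(\Gamma^{-1})_{jj'}Ey_jy_{j'}$.

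*Order zero.* Since $t_2$ is orthogonal to gradients, this part is

$$
\frac1{n(n-1)}\sum_{i\ne l}\tilde t_{il}\,\phi(d^j_{il}/\sqrt2)
=\frac{a\xi_j}{\sqrt\pi}\langle t,\nabla\boldsymbol\mu_j\rangle+O(\beta_*^3).
$$

It is odd in $\xi_j$, so only terms with $j=j'$ contribute. On $\mathcal X$,

$$
\langle t,\nabla\boldsymbol\mu_j\rangle=\frac2{n-1}\sum_i\bar t_i\mu_{ij}=-4\int M_{kj}+O(\beta_*n^{-1/3}).
$$

The contribution is thus

$$
\frac{16a^2}{\pi}\sum_j(\Gamma^{-1})_{jj}\mathcal L_{kj}+O(qa^2\beta_*^2n^{-1/3}+q\beta_*^4).
$$

The error is admissible because $\beta_*^2=b/n$.

*Order one.* The term for observation $i$ is $2\{n(n-1)\}^{-1}\sum_l\tilde t_{il}\phi(\varepsilon_{ij}+d^j_{il})$ minus its mean. By Taylor's formula, it equals

$$
\frac2{n-1}\Big[a\bar t_i\,\phi(\varepsilon_{ij})+\xi_jB_{ij}\{\phi'(\varepsilon_{ij})-E\phi'(\varepsilon_{ij})\}+T_{ij}\Big],
\qquad B_{ij}=\frac1n\sum_l\tilde t_{il}(\mu_{ij}-\mu_{lj}).
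$$

Given $\xi_j$, the remainder $T_{ij}$ is a centered function of $\varepsilon_{ij}$ bounded by $C\beta_*^2$. Also, $|B_{ij}|\le C\beta_*$ and ${\rm var}\{\phi'(\varepsilon_{ij})\}=c_*/\pi$.

Average over the signs and use Lemma 2. The expected product of the terms for $j$ and $j'$ exceeds its null value by

$$
\frac4{(n-1)^2}\Big[1\{j=j'\}\frac{c_*}{\pi}B_{ij}^2+O\{|\Omega_{jj'}|(a\beta_*^2+\beta_*^3)\}\Big].
$$

We have $\sum_{j,j'}|(\Gamma^{-1})_{jj'}\Omega_{jj'}|\le\|\Gamma^{-1}\|_{\rm F}\|\Omega\|_{\rm F}\le Cq$. The remainders therefore total $O\{q\beta_*^2(a+\beta_*)/n\}$, which is admissible.

On $\mathcal X$, $\tilde t_{il}=h(V_i,V_l)+O(a+n^{-1/3})$. Also, $n^{-1}\sum_l\tilde t_{il}=a\bar t_i$. By (A.10),

$$
B_{ij}=-2M^0_{kj}(V_i)+O\{\beta_*(a+n^{-1/3})\}.
$$

Using (A.10) again, the main term contributes $\{16c_*/(\pi n)\}\sum_j(\Gamma^{-1})_{jj}\mathcal N_{kj}$, with an admissible error.

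*Order two.* For a pair $i<l$, the covariance of the degenerate kernels of responses $j$ and $j'$ is

$$
J(2\Omega_{jj'})-2J(\Omega_{jj'})+J(0),\qquad J(w)=E\,{\rm sgn}(Z+d_{il}^j)\,{\rm sgn}(Z'+d_{il}^{j'}).
$$

Here $(Z,Z')$ is centered Gaussian with variances two and covariance $w$. If $j=j'$, the first term equals one. In every other term, the covariance matrix has eigenvalues at least $1/K$, so the term has bounded second derivatives in the shifts.

Averaging over the signs removes the linear terms. The covariance thus differs from its null value by $O(\beta_*^2)$. The squared coefficients of the pairs sum to $O(n^{-2})$, and $\sum_{j,j'}|(\Gamma^{-1})_{jj'}|\le Cq^{3/2}$. The total change is $O\{(\sqrt q/n)\,q\beta_*^2/n\}$, which is admissible. ∎

**Proof of Theorem 2.** By Lemmas 3 and 6, $\|y_j\|_m\le Cmv$ for $m\ge2$. Symmetry gives $Ey_j=0$. Apply Lemma 1 to $\widetilde\gamma_j=\sum_{j'}(\Gamma^{-1})_{jj'}y_{j'}$, deleting one summand at a time. This gives $\|\widetilde\gamma_j\|_m\le Cm^2v$.

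As in (A.7), deleting response $j$ changes $\widetilde\omega$ by at most $\widetilde\gamma_j^2$. A second application of Lemma 1 gives

$$
\|\widetilde\omega-E\widetilde\omega\|_m\le Cm^5\sigma .
$$

Take $m=2\log(np)$, and use Markov's inequality and a union bound. Together with Lemma 7 and (A.11), this proves part 1.

For part 2, $\Delta_k=0$ outside $\mathcal A$. By Lemma 2,

$$
\frac{\Delta_k}{\sigma}\asymp\frac n{\sqrt q}\sum_j\frac{n^3\mathcal L_{kj}+q^2\mathcal N_{kj}}{n^3+q^2}.
$$

Since $\theta=(n/\sqrt q)\,q\beta^2$, condition (4.1) with a large enough constant makes every active $\Delta_k$ exceed twice the error bound just proved. ∎

**Lemma 8.** *If $\Omega=I$, then $9q\,{\rm var}_0(y_j^2)=\{1+o(1)\}\sigma_*^2$.*

**Proof.** By exchangeability, we may take $t$ and $s=s_j$ to be the sign arrays of independent uniform samples $V$ and $V'$. Lemma 3 gives $\Pi_1h_V\prec n^{-1/2}$, and then

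$$
\langle t_1,s\rangle-\langle\nabla(2V-1),\nabla(2V'-1)\rangle\prec n^{-1},\qquad
\langle t_2,s\rangle-\langle h_V,h_{V'}\rangle\prec n^{-3/2}.
$$

Let $S_r(u)=\sqrt2\sin(2\pi ru)$ and $C_r(u)=\sqrt2\cos(2\pi ru)$. In mean square,

$$
2u-1=-\sum_{r\ge1}\frac{\sqrt2\,S_r(u)}{\pi r},\qquad
h(u,u')=\sum_{r\ge1}\frac{S_r(u)C_r(u')-C_r(u)S_r(u')}{\pi r}.
$$

Truncate these series and apply the multivariate central limit theorem, as in the standard proof for degenerate U-statistics (Serfling (1980), Section 5.5.2). The pair $(\sqrt n\langle t_1,s\rangle,\ n\langle t_2,s\rangle)$ converges in law to

$$
Z_1=\sum_{r,r'}\frac{4\,G^{(1)}_{rr'}}{\pi^2rr'},\qquad
Z_2=\sum_{r,r'}\frac{2\,(G^{(1)}_{rr'}G^{(2)}_{rr'}-G^{(3)}_{rr'}G^{(4)}_{rr'})}{\pi^2rr'},
$$

where all the $G$'s are independent standard normal. All moments converge, by Lemma 3.

Using $\sum r^{-2}=\pi^2/6$ and $\sum r^{-4}=\pi^4/90$, we find $EZ_1^2=4/9$, $EZ_2^2=2/9$, and

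$$
\frac{EZ_1^2Z_2^2}{EZ_1^2\,EZ_2^2}=1+\frac{2\cdot64/90^2}{8/81}=\frac{29}{25},\qquad
\frac{EZ_2^4}{(EZ_2^2)^2}=3+\frac{12\cdot16/90^2}{4/81}=\frac{87}{25}.
$$

Mixed moments that are odd in $Z_1$ vanish. In $y_j=a\langle t_1,s\rangle+\langle t_2,s\rangle$, the two terms have variances asymptotic to $n/(9q^2)$ and $\lambda n/(9q^2)$. Hence

$$
{\rm var}_0(y_j^2)\sim\frac{n^2}{81q^4}\Big\{3+6\cdot\frac{29}{25}\lambda+\frac{87}{25}\lambda^2-(1+\lambda)^2\Big\}
=\frac{2n^2Q(\lambda)^2}{81q^4}. \qquad ∎
$$

**Proof of Theorem 3.** Here $\widetilde\omega=3\sum_jy_j^2$ is a sum of independent variables, and $\sigma_*\asymp\sigma$. By Lemmas 3 and 6, ${\rm var}(y_j^2)={\rm var}_0(y_j^2)+O(bv^4)$. Lemma 8 then gives ${\rm var}(\widetilde\omega)\sim\sigma_*^2$, uniformly in $k$.

Since $y_j^2\prec v^2$, we may truncate each $y_j^2$ at $n^{1/10}v^2$. This changes the sum with probability at most $\exp(-n^c)$, and changes its mean and variance negligibly. The standardized summands are then bounded by $Cn^{-2/5}$, so the central limit theorem applies.

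Kolmogorov's exponential bounds (Stout (1974), Theorem 5.2.2) also apply. They state that a sum of independent centered variables, with total variance one and summands bounded by $\epsilon$, exceeds $x$ with probability $\exp[-\{1+o(1)\}x^2/2]$ as $x\to\infty$ and $x\epsilon\to0$.

Under (C3), $\Delta_k/\sigma_*=z_k+o(1)$ uniformly in $k$. By Lemma 7 and (A.11), the variable $T_k=(\widehat\omega_k-\omega_0)/\sigma_*-z_k$ is therefore asymptotically standard normal. This proves part 1. When $p\to\infty$, the same estimates give, for each fixed $u>0$,

$$
\Pr\big(\pm T_k>u\sqrt{2\log p}\big)=p^{-u^2+o(1)}, \tag{A.14}
$$

uniformly in $k$ and over $\mathcal X$.

For part 2(a), a union bound shows that the conditional probability of any selection error is at most

$$
p^{1-(1+\eta/2)^2+o(1)}+|\mathcal A|\,p^{-\eta^2/4+o(1)}\to0 .
$$

For part 2(b), write the threshold as $\omega_0+x\sigma_*$. Part 1 forces $x\le(1-\eta)\sqrt{2\log p}+O(1)$. By (A.14), the expected number of inactive predictors retained is at least $\Pr(\mathcal X)\,p^{1-(1-\eta)^2-o(1)}$. This exceeds $p^\eta$ for large $n$. ∎

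**Proof of Theorem 4.** We may assume that the latent responses are observed. Let $\widehat{\mathcal A}$ be the selected set, with $|\widehat{\mathcal A}|\le d=p^{o(1)}$. Let $P_k$ be the law given $\kappa=k$, and let $\Lambda^{(k)}$ be its density with respect to the null law $P_0$.

By the law of large numbers, there is $b=\{1+o(1)\}n\rho/q$ such that the event

$$
\mathcal B_k=\Big\{\frac\rho q\sum_i\psi(X_{ik})^2\le b\Big\}
$$

has probability tending to one. The assumptions imply $b\to0$.

Fix $u\in(0,1]$. Hölder's inequality, Jensen's inequality, and $\sum_kP_0(k\in\widehat{\mathcal A})\le d$ give

$$
\frac1p\sum_kP_k(k\in\widehat{\mathcal A})\le o(1)+\max_k\big[E_0\{(\Lambda^{(k)})^{1+u}1_{\mathcal B_k}\}\big]^{1/(1+u)}\Big(\frac dp\Big)^{u/(1+u)}. \tag{A.15}
$$

For general $\Omega$, take $u=1$. By Lemma 6, the last term is at most $\{\exp(K^2qb^2)\,d/p\}^{1/2}$. This tends to zero under the first bound on $\rho$.

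For $\Omega=I$, given predictors in $\mathcal B_k$, the density is a product of $q$ independent copies of $L=e^{-b'/2}\cosh(\sqrt{b'}Z)$. Here $b'\le b$ and $Z$ is standard normal. We have $EL=1$, $E(L-1)^2\le\cosh b-1$, and $E|L-1|^3=O(b^3)$. For $x\ge0$,

$$
x^{1+u}\le1+(1+u)(x-1)+\tfrac12u(1+u)(x-1)^2+C|x-1|^3 .
$$

Hence $EL^{1+u}\le\exp[u(1+u)b^2\{1+o(1)\}/4]$. The last term of (A.15) is thus at most

$$
\exp\Big[u\Big\{\frac{qb^2}{4}\{1+o(1)\}-\frac{\log(p/d)}{1+u}\Big\}\Big].
$$

Since $qb^2/4\le\{(1-\eta)^2+o(1)\}\log p$, this tends to zero when $u$ is small enough. ∎
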